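# Maximum-Gain Best Response with Natural Policy Gradient Has Undecidable Outcomes in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In maximum-gain best-response (BR) dynamics, each agent tries $K$ gradient steps, and only the agent with the largest improvement keeps its update. We ask how well the resulting cooperation can be predicted. We consider natural policy gradient with tabular softmax policies, exact arithmetic and uniform initialization. For every $K$ and every computable learning rate, we construct one smooth common-reward Markov game in which this dynamics simulates a Turing machine. The input is encoded in the initial state distribution alone. Welfare tends to the optimum if the machine halts, and otherwise stays within any prescribed margin of the worst-case smoothness bound. Hence no computable certificate improves on that bound for all optimally convergent runs, and it is undecidable whether BR ends with higher welfare than simultaneous updates. In the same instances, the number of iterates with a constant relative Nash gap is finite but has no computable upper bound.

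## 1 INTRODUCTION

Markov potential games (MPGs) are a standard model for learning to cooperate. They include all games with a common reward, and their potential function rises whenever a single agent improves its own policy. An MPG can nevertheless have Nash policies of very different welfare, so it matters which one the agents reach.

Chen, Zeng, Doan and Zhang, cited below as CZDZ, study this question for unilateral approximate BR. They show that in an $(\alpha,\beta)$-smooth game every Nash policy attains a fraction $\alpha/(1+\beta)$ of the optimal welfare. This guarantee applies equally to simultaneous gradient ascent (SGA), although BR usually does better in their experiments. They conclude that a stronger theorem would need further conditions favoring BR.

We show that no decidable condition characterizes when BR does better. The obstacle is the maximum-gain rule. When two agents have nearly equal gains, the order in which they move is a bit of information. That bit leaves a trace in their policies, and later comparisons of gains can read it. Infinitely many such bits can be written and read while the potential rises by a bounded amount.

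Our contributions concern exact natural policy gradient (NPG) from the uniform softmax policy:

1) Section 5.1 gives a fixed smooth MPG in which it is undecidable, given the initial state distribution, whether maximum-gain BR approaches the optimum or stays near the fraction $\alpha/(1+\beta)$ (Theorem 1).

2) The same section shows that comparing maximum-gain BR with SGA, or with round-robin BR, is undecidable in both directions (Corollary 1).

3) Section 5.2 shows that no computable function bounds the number of iterates that are far from Nash (Theorem 2). In particular, there is no computable last-iterate rate.

Section 6 describes the construction, and Appendix A contains the proofs.

## 2 RELATED WORK

**Policy gradient and welfare in MPGs.** Agarwal et al. (2019) derived the exponential-weights form of softmax NPG and its monotonicity. Fox et al. (2022) and Zhang et al. (2022) analyzed simultaneous NPG in MPGs. Smoothness is due to Roughgarden (2015). We use the definitions and the BR dynamics of CZDZ.

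**Slow convergence.** Li et al. (2021) proved that softmax policy gradient can take exponential time with one agent. In potential games, Anagnostides et al. (2026) proved an exponential lower bound for follow the regularized leader and a doubly exponential one for fictitious play. These results delay the first good iterate, and so give computable lower bounds on the number of bad iterates. For our dynamics that number outgrows every computable function. We prove nothing about the first good iterate.

**Computation by learning dynamics.** PSPACE-hardness of prediction is known for policy iteration with a greedy switching rule (Fearnley & Savani, 2015) and for online gradient descent (Chatziafratis et al., 2019). The closest result is that of Andrade et al. (2022), who showed that continuous-time replicator dynamics is Turing complete in general matrix games. In discrete time they simulate only bounded computations, and they mention potential games as a special case in which learning is understood. Our simulation is unbounded, uses a fixed step size, and runs in a common-reward game along trajectories whose Nash gap tends to zero. It does not settle their question about simultaneous multiplicative weights in matrix games.

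**Borrowed ideas.** A Lyapunov function is known to be compatible with computation. Orponen (1996) used a dominant clock to make symmetric Hopfield networks simulate convergent asymmetric ones, and our pace clocks play a similar role. The universality of queue machines and the simulation of finite automata by threshold gates are classical (see Minsky, 1967). Our contribution is to implement an exact, unbounded queue through the order of agents' updates.

## 3 PRELIMINARIES

We consider finite Markov games with $N$ agents, state space $\mathcal S$, discount factor $\gamma$ and a common nonnegative reward. We specify the initial state distribution $\mu$ separately from the game. It always has full support.

Under a product policy $\pi$, all agents have the same value $V^i_\pi(s)=\Phi_\pi(s)$. The game is thus an MPG with potential $\Phi$, and its welfare is $V_\pi=\sum_iV^i_\pi=N\Phi_\pi$. Write
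$$\Phi^*=\max_\pi\Phi_\pi(\mu),\qquad \mathrm{ratio}(\pi)=\Phi_\pi(\mu)/\Phi^*.$$

**Definition 1 (Nash gap).** $\text{Nash-gap}(\pi)=\max_i\max_{\bar\pi^i}\Phi_{\bar\pi^i,\pi^{-i}}(\mu)-\Phi_\pi(\mu)$.

**Definition 2 (Smoothness).** For $\alpha,\beta\ge0$, a game is $(\alpha,\beta)$-smooth if
$$\sum_iV^i_{\bar\pi^i,\pi^{-i}}(s)\ge\alpha V_{\bar\pi}(s)-\beta V_\pi(s)$$
for all states $s$ and all product policies $\pi,\bar\pi$.

The notation $a=b\pm c$ means $|a-b|\le c$.

## 4 DYNAMICS IN MPGs

All dynamics start from the uniform policy. Under tabular softmax parameterization, an NPG *step* of agent $i$ with learning rate $\eta$ is
$$\pi^i(a\mid s)\ \leftarrow\ \frac{\pi^i(a\mid s)\exp(\eta\bar Q^i_\pi(s,a))}{\sum_{a'}\pi^i(a'\mid s)\exp(\eta\bar Q^i_\pi(s,a'))},\tag{1}$$
where $\bar Q^i_\pi$ averages the action value over the other agents' actions (Agarwal et al., 2019; Zhang et al., 2022). Normalizing the visitation measure in the Fisher matrix only rescales $\eta$ by $1/(1-\gamma)$.

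A *turn* consists of $K$ consecutive steps of one agent, starting from its current policy. The *gain* $G_i$ is the increase in $\Phi_\pi(\mu)$ that a turn of agent $i$ would produce. Put $\lambda=K\eta$, and let $\pi_t$ be the policy after $t$ iterations.

**Maximum-gain BR.** Each turn goes to an agent of largest gain. Our results hold for every way of breaking ties.

**Round-robin BR and SGA.** In round-robin BR, agents $1,\dots,N$ take turns cyclically. In SGA, all agents apply (1) simultaneously. Neither trajectory depends on $\mu$.

A unilateral step cannot decrease $\sum_a\pi^i(a\mid s)\bar Q^i_\pi(s,a)$, with $\bar Q^i_\pi$ held fixed. By the policy improvement theorem, it cannot decrease $\Phi_\pi(s)$ at any state. Since $\Phi$ is bounded, along maximum-gain BR we have
$$\max_iG_i\to0.\tag{2}$$

## 5 LIMITS OF CONVERGENCE ANALYSIS

Fix an integer $K\ge1$, a computable real $\eta>0$ and a rational $\gamma\in(0,1)$. Fix $\alpha,\beta\ge0$ such that $\rho=\alpha/(1+\beta)$ is a rational in $(0,1)$, and a rational $\delta\in(0,1-\rho)$. The games below depend on these parameters.

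### 5.1 Suboptimality in Smooth MPGs

**Theorem 1** (Proof in Appendix A.5)**.** *There are an undecidable set $\mathcal H$ of positive integers and two $(\alpha,\beta)$-smooth common-reward games $\Gamma_1,\Gamma_2$ with positive rational rewards and rational transitions. Each game has a computable sequence $(\mu_w)_{w\ge1}$ of rational full-support initial distributions such that, with exact NPG from the uniform policy:*

*(a) If $w\in\mathcal H$, maximum-gain BR has $\mathrm{ratio}(\pi_t)\to1$.*

*(b) If $w\notin\mathcal H$, maximum-gain BR has $\text{Nash-gap}(\pi_t)\to0$ and $\mathrm{ratio}(\pi_t)\le\rho+\delta$ for all $t$.*

*(c) For every $w$, both SGA and round-robin BR have $\mathrm{ratio}(\pi_t)\le\rho+\delta$ for all $t$ in $\Gamma_1$, and $\mathrm{ratio}(\pi_t)\to1$ in $\Gamma_2$.*

These instances satisfy both standing assumptions of CZDZ, namely positive state visitation and $0<\Phi_\pi\le V_\pi$.

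**Corollary 1.** *In the setting of Theorem 1:*

*(i) Suppose an algorithm, given $\mu_w$, always halts with a valid rational lower bound on the limiting ratio of maximum-gain BR. Then it returns at most $\rho+\delta$ on infinitely many instances whose limiting ratio is $1$.*

*(ii) It is undecidable whether maximum-gain BR has strictly higher limiting welfare than SGA in $\Gamma_1$, and whether it has strictly lower limiting welfare than SGA in $\Gamma_2$. The same holds with round-robin BR in place of SGA.*

The proof is in Appendix A.6. Part (i) says that the smoothness guarantee cannot be reliably improved, even by a bound that inspects the whole instance and has unlimited running time.

### 5.2 Convergence of BR to Nash

**Theorem 2** (Proof in Appendix A.7)**.** *In either game of Theorem 1, let $\mathrm{Bad}(w)$ be the number of iterates of maximum-gain BR under $\mu_w$ with*
$$\text{Nash-gap}(\pi_t)\ge\frac{1-\rho}{8}\,\Phi^*.$$
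*Then $\mathrm{Bad}(w)$ is finite for every $w$, but no computable function of $w$ bounds it from above.*

The $O(1/\epsilon^2)$ argument of CZDZ stops at the first $\epsilon$-Nash policy. Theorem 2 shows that if the updates continue, no computable function of the game, $\mu$, $K$, $\eta$ and $\epsilon$ bounds the time after which the iterates remain $\epsilon$-Nash.

## 6 CONSTRUCTION

### 6.1 Delay Networks

**Definition 3 (Delay network).** A delay network is a finite set of gates. Gate $g$ produces signs $s_g(n)\in\{-1,+1\}$ for $n\ge0$. It keeps a prescribed initial sign $s_g(0)$ while $n<\ell_g$. For $n\ge\ell_g$ it follows one of two rules:

- *Threshold gate:* $s_g(n)=\operatorname{sign}\sum_{h\ne g}W_{gh}s_h(n-1)$, where the $W_{gh}$ are integers with odd sum.
- *Delay gate:* $s_g(n)=s_h(\lfloor n/2\rfloor)$ for a fixed source gate $h\ne g$.

On input $w$, certain designated threshold gates have $\ell_g=2w$. All other gates have $\ell_g=1$.

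**Lemma 1** (Proof in Appendix A.1)**.** *Some delay network has a gate $H$ for which*
$$\mathcal H=\{w:\ s_H(n)=+1\text{ for some }n\text{ on input }w\}$$
*is undecidable.*

Fix this network and put $\Omega=1+2\max\{1,\max_g\sum_h|W_{gh}|\}$.

### 6.2 The Game $\Gamma_k$, $k\in\{1,2\}$

**Agents.** Each gate $g$ has three *units*: $g$ itself and two *followers* $g',g''$. Each unit $u$ consists of two partner agents $u^+,u^-$. There are three further agents $R,C,F$. Write $A=H^-$ and $B=H^+$, and number the agents so that $A$ comes first. Let $n_i$ be the number of steps that agent $i$ has taken, divided by $K$.

A unit will produce a sign by the order in which its two agents move. Followers will repeat the signs of their gate with a lag. The difference between the policies of a gate and a follower then reveals the oldest sign not yet repeated.

**Timetable.** Choose an even integer $D$ and distinct integers $b_u,b_R\in[1,D/2)$, with the smallest values assigned to the gates. Define
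$$\tau_g(n)=Dn+b_g,\qquad \tau_{g'}(n)=D(n+1)+b_{g'},$$
$$\tau_{g''}(n)=D(2n+1)+b_{g''},\qquad \tau_R(n)=Dn/k+b_R.$$
Both agents of a unit use that unit's function. Thus every agent $i$ other than $C,F$ is *timed*, with $\tau_i(n)=a_in+\tau_i(0)$, where $a_i\le2D$ and $\tau_i(0)<2D$. Only partners share a time, because the offsets are distinct modulo $D/2$.

**Wiring.** Define coefficients $J_{uv}$ for distinct units as follows, with all others zero.

- For every gate $g$: $J_{g'g}=J_{g''g}=J_{gg'}=1$.
- For a threshold gate $g$ and each gate $h\neq g$: $J_{gh}=2W_{gh}$ and $J_{gh'}=-2W_{gh}$.
- For a delay gate $g$ with source $h$: $J_{gh}=2$ and $J_{gh''}=-2$.

**States.** Fix an integer $m\ge\max\{4,3/\delta\}$. An action consists of a bit and a label in $\{1,\dots,m\}$. Each state uses only the components named below, and their marginals obey (1). Every state pays a baseline reward $(1-\gamma)Z$, from which any cost is subtracted. The constants $Z,L,\kappa,\varepsilon$ are chosen below. Besides an absorbing state $\bot$, there are three kinds of states.

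*Clocks.* A clock has an owner and an integer rate $a$. It costs $\kappa a$ if its owner plays bit $1$, costs nothing otherwise, and leads to $\bot$.

- Every timed agent $i$ owns a *pace clock* of rate $a_i$.
- Every agent in a unit owns a *meter*, a clock of rate $2D$. Agent $R$ owns a meter of rate $2D/k$.
- For every gate $g$, agent $g^{s_g(0)}$ owns a *start clock* of rate $6D$.

*Registers.* Each agent $u^\omega$, $\omega=\pm1$, owns a register, which has no cost. If its owner plays bit $b$, the next state is:

- its owner's meter, with probability $2\varepsilon b$;
- the partner's meter, with probability $\varepsilon b$;
- the meter of $v^{\omega'}$, for each unit $v\ne u$ and each $\omega'=\pm1$, with probability $\frac\varepsilon2(|J_{vu}|-\omega\omega'J_{vu}b)$;
- $\bot$, with the remaining probability.

*The main state $\star$.* Agents $A,C$ choose labels and $F$ chooses a bit. The additional reward is $L(U+\rho/(1-\rho))$, where $U$ is given by the table.

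| | $F$ plays $0$ | $F$ plays $1$ |
|---|---|---|
| Labels agree | $1/2$ | $1$ |
| Labels differ | $1/(m-1)$ | $0$ |

The next state is $A$'s meter with probability $\varepsilon/m$. If $A$ chooses label $1$, it is $B$'s meter with probability $\varepsilon$. If $A$ chooses another label, it is $R$'s meter with probability $k\varepsilon$. The remaining probability goes to $\bot$.

**Constants and initial distributions.** Choose positive rationals in the following order.

1. Choose $\kappa$ so that $q:=e^{-\lambda\kappa}\le1/(100\Omega)$.
2. Choose $Z$ with $(1-\gamma)Z>6D\kappa$ and $(1-\rho)Z\ge6D\kappa$. Choose $L\ge4Z/\delta$.
3. Choose $\chi$ and pace-clock weights of total at most $1/4$, equal for partners, with
$$\kappa a_i\,\mu(\mathrm{pace}_i)\in[\tfrac12,1]\cdot\chi q^{\tau_i(0)}.\tag{3}$$
4. Give each meter and $\bot$ weight $\nu$, where $|\mathcal S|\nu\le1/4$ and
$$6D\kappa(|\mathcal S|+3)\nu\le\chi q^{2D+1}.\tag{4}$$
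5. Put $\zeta=\gamma\varepsilon\lambda$ and $\sigma(x)=1/(1+e^{-x})$. Choose $\varepsilon\le\nu$ so small that all transitions are valid and
$$1-q\le4\sigma'\le1\quad\text{on }[-6\zeta D\kappa,0].\tag{5}$$
6. Give each register weight $\nu_w\le\nu$, and put $E=\gamma\nu_w\varepsilon\zeta/4$. Choose start-clock weights with
$$6D\kappa\,\mu(\mathrm{start}_g)\in[\tfrac12,1]\cdot E(2D\kappa)^2q^{-D(2\ell_g+1)}.\tag{6}$$
Take $\nu_w$ small enough that these weights are at most $\nu$. Give $\star$ the remaining weight, which is at least $1/2$.

Only step 6 depends on $w$, and it affects only $\mu$. Since $\lambda$ and $q$ are computable, the resulting distribution $\mu_w$ can be computed from $w$.

### 6.3 Behavior of the Dynamics

By (1), a clock of rate $a$ whose owner has count $n$ has expected cost
$$Y_a(n)=\kappa a\frac{q^{an}}{1+q^{an}},\qquad\text{and}\qquad Y_a(n)-Y_a(n+1)\in[\tfrac13,1]\cdot\kappa aq^{an}.\tag{7}$$
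Write $y_n=Y_{2D}(n)$ and $\Delta_n=y_n-y_{n+1}$. Then $y_0=D\kappa$, $y_{n+1}\le2qy_n$, and $kY_{2D/k}(n)=y_{n/k}$.

At $\star$, symmetry keeps labels $2,\dots,m$ equally likely for each of $A$ and $C$. For $i\in\{A,C\}$, let $\psi_i$ be the log-ratio of the probabilities of labels $1$ and $2$. The difference of these probabilities is
$$x_i=\frac{e^{\psi_i}-1}{e^{\psi_i}+m-1}.$$
Let $f$ be the probability that $F$ plays $1$. The probability of agreement and the expectation of $U$ are
$$M=\tfrac1m+\left(1-\tfrac1m\right)x_Ax_C,\qquad\Psi=(1-f)\left(\tfrac M2+\tfrac{1-M}{m-1}\right)+fM.$$
The partial derivatives satisfy $\Psi_M\ge1/6$ and $\Psi_f=\frac M2-\frac{1-M}{m-1}$. A step of $A$, $C$ or $F$ adds to $\psi_A$, $\psi_C$ or the log-odds of $f$, respectively,
$$\eta\left[L\Psi_Mx_C+\gamma\varepsilon(y_{n_R/k}-y_{n_B})\right],\qquad\eta L\Psi_Mx_A,\qquad\eta L\Psi_f.\tag{8}$$
Call a policy *quiet* if $x_A=x_C=0$.

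**Lemma 2** (Proof in Appendix A.2)**.** *The game has positive rewards and is $(\alpha,\beta)$-smooth. Every quiet policy has ratio at most $\rho+\delta$. Moreover, $\Phi^*\le2\mu(\star)L/(1-\rho)$.*

**Lemma 3** (Proof in Appendix A.3)**.** *Under maximum-gain BR:*

*(a) Every timed agent takes infinitely many turns.*

*(b) At a quiet policy, let $\tau=\min_i\tau_i(n_i)$. The selected agent is either $F$ or a timed agent attaining this minimum. In the latter case its gain is at most $2\chi q^\tau$.*

*(c) At all times, $n_R\le kn_B$.*

While the policy is quiet, the agents of a unit therefore take their $(n+1)$-th turns consecutively, apart from turns of $F$. Call these two turns *event $n$* of the unit. Its *sign* is $\omega$ if $u^\omega$ moves first. Events occur in timetable order. During an event, the two agents of each other unit have equal counts.

**Lemma 4** (Proof in Appendix A.4)**.** *Run maximum-gain BR under $\mu_w$. Up to and including the first event of $H$ with sign $+1$, event $n$ of each of $g,g',g''$ has sign $s_g(n)$. The policy stays quiet until $A$'s turn in that event, which makes $x_A>0$. If there is no such event, the signs agree and the policy is quiet forever.*

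## 7 CONCLUSION

With exact softmax NPG, maximum-gain BR can carry out an arbitrary computation while monotonically improving a common reward. Its limiting welfare, its advantage over SGA and its last-iterate convergence time therefore admit no general effective characterization.

The construction uses a large fixed number of agents and very small initial probabilities. Its low-welfare outcome relies on exact symmetry, so we make no claim about noisy updates or random initial policies. It also uses the fact that NPG steps do not depend on state visitation. We leave open whether the results extend to ordinary policy gradient, to stateless games, or to two agents.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. arXiv:1908.00261, 2019.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

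G. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

V. Chatziafratis, T. Roughgarden, and J. Wang. On the computational power of online gradient descent. *COLT*, 2019.

D. Chen, X. Zeng, T. T. Doan, and Q. Zhang (CZDZ). Analyzing best-response dynamics for cooperation in Markov potential games. OpenReview, forum klFSzxt4MC.

J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

R. Fox, S. McAleer, W. Overman, and I. Panageas. Independent natural policy gradient always converges in Markov potential games. *AISTATS*, 2022.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8(2), 1996.

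T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. *NeurIPS*, 2022.

## A Proofs

### A.1 Proof of Lemma 1

**A queue machine.** Fix a Turing machine with a one-way infinite tape whose set of halting inputs $1^w$ is undecidable. We simulate it by a finite control with a queue, initially $1^w\#$. Each move removes one letter and appends at most two.

The queue holds the tape, with the head and state marked, and one rotation performs one machine step. The first rotation also places the initial mark. A cell's new content depends only on itself and its two neighbors, so it can be appended one move after the cell is read. On reading $\#$, the control appends the last cell and one fresh cell. It appends $\#$ again in the following move.

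**A recurrence.** Let $\iota_n=\mathbf 1\{n<2w\}$. We simulate the queue machine by a sequence in a finite set, with fixed $X_0$ and a fixed rule
$$X_n=\mathrm{next}\left(X_{n-1},X_{\lfloor(n-1)/2\rfloor},\iota_{n-1}\right).$$
The symbol $X_n$ contains finite control information, including the parity of $n$, and one *written entry*. This entry is a letter or a padding symbol $\square$, and entry $0$ is $\square$.

At time $2j+1$, the rule sees entry $j$ and $\iota_{2j}$, and decides entries $2j+1$ and $2j+2$. Just before that time, the queue consists of entries $j,\dots,2j$ with padding removed.

For $j<w$, the rule writes the entry it sees, followed by $1$. At $j=w$, recognized by the first zero of $\iota_{2j}$, it writes the entry it sees, followed by $\#$. The queue is now $1^w\#$. From then on, seeing $\square$ produces $\square\square$, and seeing a letter produces one move of the queue machine, padded to two entries. Every entry is read once and in order. Hence some $X_n$ contains the halting state exactly when the Turing machine halts.

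**The gates.** Use the values $e=(1+s)/2\in\{0,1\}$. An integer test $\sum_hc_he_h\ge c$ is the sign of
$$\sum_hc_hs_h+\Big(\sum_hc_h-2c+1\Big).$$
It is therefore a threshold rule with odd weight sum, given a constant gate. A gate that copies itself supplies the constant. A designated gate that starts at $1$ and then follows the constant-zero rule supplies $\iota_n$.

Introduce a gate $e_{abj}$, initially $0$, for every argument $(a,b,j)$ of $\mathrm{next}$. We want $e_{abj}(n)=1$ exactly when that argument is used to compute $X_n$. Add a gate $e_*$ that equals $1$ only at time $0$. Then
$$\mathbf 1\{X_n=c\}=\mathbf 1\{c=X_0\}e_*(n)+\sum_{\mathrm{next}(a,b,j)=c}e_{abj}(n).$$
Attach to each of these gates a delay gate with the same initial value. The same sum over the delay gates gives $\mathbf 1\{X_{\lfloor n/2\rfloor}=c\}$.

The condition defining $e_{abj}(n)$ says that three indicators sum to at least $3$. Each is an integer affine function of gate values at time $n-1$, so this is a threshold rule. The intended values follow by induction. Let $H$, initially $0$, test whether $X_{n-1}$ contains the halting state.

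Finally, remove self-references by taking two copies of the network and letting each read from the other. ∎

### A.2 Proof of Lemma 2

A trajectory visits at most one clock, which costs at most $6D\kappa$. By the choice of $Z$, all rewards are positive. Moreover, every policy satisfies $\Phi_\pi(s)\in[\rho v_s,v_s]$, where $v_\star=Z+L/(1-\rho)$ and $v_s=Z$ for $s\neq\star$. Therefore
$$\sum_iV^i_{\bar\pi^i,\pi^{-i}}(s)+\beta V_\pi(s)\ge(1+\beta)N\rho v_s=\alpha Nv_s\ge\alpha V_{\bar\pi}(s).$$

Playing $0$ at all clocks and achieving $U=1$ gives
$$\Phi^*=Z+\frac{\mu(\star)L}{1-\rho}.$$
Since $Z\le\delta\mu(\star)L/2$, the bound on $\Phi^*$ follows. A quiet policy has $\Psi\le3/(2m)\le\delta/2$, so its value is at most
$$Z+\mu(\star)L\left(\frac\rho{1-\rho}+\frac\delta2\right)\le(\rho+\delta)\Phi^*.\qquad∎$$

### A.3 Proof of Lemma 3

By (3) and (7), a timed agent's pace clock contributes to its gain an amount in
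$$[\tfrac16,1]\cdot\chi q^{\tau_i(n_i)}.\tag{9}$$
Every other initial state contributes a nonnegative amount.

**(a)** A timed agent with finitely many turns would retain a gain bounded away from zero, contradicting (2).

**(b)** Decompose
$$\Phi_\pi(\mu)=\text{constant}+\mu(\star)L\Psi-\text{pace costs}-\mathrm{Rest},$$
where $\mathrm{Rest}$ is the expected discounted cost at meters and start clocks. The probability of visiting one of these states is at most $|\mathcal S|\nu+3\varepsilon\le(|\mathcal S|+3)\nu$. Such a clock owned by $i$ has rate in $[a_i,6D]$, so its expected cost is at most
$$6D\kappa q^{a_in_i}\le6D\kappa q^{\tau_i(n_i)-2D}.$$
By (4), $0\le\mathrm{Rest}\le\chi q^{\tau+1}$, both before and after any trial turn.

At a quiet policy, only a turn of $F$ can change $\Psi$. Indeed, any other turn leaves $f$ unchanged and at least one of $x_A,x_C$ zero. Also $G_C=0$. A timed agent attaining $\tau$ thus has gain between $(\frac16-q)\chi q^\tau$ and $2\chi q^\tau$. Every other timed agent has gain at most $2\chi q^{\tau+1}$, which is smaller.

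**(c)** Agent $R$ affects only its pace clock and its meter. The estimates above give $G_R\le2\chi q^{\tau_R(n_R)}$ at every policy of the run. If $\tau_H(n_B)<\tau_R(n_R)$, then (9) gives $G_B>G_R$. Hence $R$ is selected only when
$$Dn_B+b_H\ge Dn_R/k+b_R.$$
Since $b_H<b_R$, this forces $kn_B\ge n_R+1$. The inequality $n_R\le kn_B$ is therefore preserved. ∎

### A.4 Proof of Lemma 4

We argue by induction over events. Consider event $n$ of a unit $u$. Assume that the policy is quiet and that all earlier events have the claimed signs.

**Step 1: the main state.** Agent $C$ is not selected at a quiet policy, so only $A$ can end the quiet phase. At event $n$ of $H$, the timetable gives $n_R=kn$. If $A$ moves first, whether in a trial or in the actual run, then $n_B=n$ and (8) leaves $x_A=0$. If $A$ moves second, then $n_B=n+1$, and each step raises $\psi_A$ by $\eta\gamma\varepsilon\Delta_n>0$. It remains to determine the sign of the event.

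**Step 2: writing a sign.** Let $p_i$ be the probability of bit $1$ at agent $i$'s register. The two meters of any other unit have equal cost, so their effects on the choice at this register cancel. The first mover's log-odds therefore changes by $-\xi_n$, where
$$\xi_n=\gamma\varepsilon\eta\sum_{l=0}^{K-1}(2y_{n+l/K}+y_n)\in[\zeta y_n,3\zeta y_n].$$
The second mover sees its partner's meter at cost $y_{n+1}$, so its log-odds changes by $-\xi_n+\zeta\Delta_n\in[-\xi_n,0]$. These changes depend only on $n$ and the order, and not on the unit.

Since $\sum_ny_n\le2D\kappa$, all these log-odds lie in the interval of (5). So do those reached in the two partners' trial turns. Define
$$z_u=4(p_{u^-}-p_{u^+})/\zeta.$$
By the mean value theorem and (5), an event $n$ of sign $s$ changes $z_u$ by $s\Delta_n\pm6qy_n$, and hence by
$$sy_n\pm8qy_n.\tag{10}$$

**Step 3: reading a sign.** Suppose a follower $v$ of gate $h$ has completed $j$ events and $h$ has completed more. Their first $j$ signs agree. By Step 2, the registers of $v$ are *exactly* as those of $h$ were after $j$ events. Thus $z_h-z_v$ is the sum of the increments (10) from event $j$ of $h$ onward. Using $y_{l+1}\le2qy_l$,
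$$z_h-z_v=s_h(j)y_j\pm11qy_j.\tag{11}$$
The exact cancellation prevents errors from accumulating.

**Step 4: comparing the gains.** Consider the moment when the first agent of $u$ is selected. Let $i=u^\omega$, let $\bar\imath$ be its partner, and put $I=\sum_vJ_{uv}(p_{v^-}-p_{v^+})$. The discounted visitation of $i$'s meter is
$$d_u+\gamma\nu_w\varepsilon\left(2p_i+p_{\bar\imath}+\omega I/2\right),$$
where $d_u$ is the same for both partners. This includes $u=H$, because a quiet policy moves from $\star$ to each of its two meters with probability $\varepsilon/m$.

A trial turn of $i$ lowers its meter cost to $y_{n+1}$. It also replaces $p_i$ by some $\tilde p_i$, whose log-odds is lower by $\xi_n$. The effects on other units' meters cancel, and by Step 1 the policy at $\star$ does not change. Apart from pace and start clocks, its gain is therefore exactly
$$\Delta_n\left[d_u+\gamma\nu_w\varepsilon(2p_i+p_{\bar\imath}+\omega I/2)\right]+\gamma\nu_w\varepsilon(p_i-\tilde p_i)(2y_{n+1}+y_n).$$

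The partners' pace gains are equal. Both values of $4(p_i-\tilde p_i)$ lie in $[(1-q)\xi_n,\xi_n]$, and $(2y_{n+1}+y_n)/\Delta_n\le4/3$. Subtracting the two gains gives
$$G_{u^+}-G_{u^-}=E\Delta_nS+\mathrm{Start},\qquad S=\sum_vJ_{uv}z_v-z_u\pm4qy_n.\tag{12}$$
Here $\mathrm{Start}=0$ for a follower. For a gate $g$, it is $s_g(0)$ times the gain at its start clock.

**Step 5: evaluating $S$.** Suppose first that $u$ is a follower of $g$. By the timetable, $g$ has completed more than $n$ events. Then (11) gives $S=s_g(n)y_n\pm15qy_n$, so the event has sign $s_g(n)$.

Now let $u=g$ be a gate and let $n\ge1$. At time $\tau_g(n)$:

- each gate has completed at least $n$ events;
- each follower $h'$ has completed $n-1$ events;
- each follower $h''$ has completed $\lfloor n/2\rfloor$ events.

For a threshold gate, the wiring and (11) give
$$S=y_{n-1}\Big(2\sum_hW_{gh}s_h(n-1)-s_g(n-1)\Big)\pm15\Omega qy_{n-1}.$$
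The weighted sum is an odd integer, and $15\Omega q<1/2$. So $S$ has the sign required by the threshold rule, and $y_{n-1}/2\le|S|\le2\Omega y_{n-1}$.

For a delay gate with source $h$, put $j=\lfloor n/2\rfloor\le n-1$. Then
$$S=2s_h(j)y_j-s_g(n-1)y_{n-1}\pm37qy_j.$$
So $S$ has sign $s_h(j)$, and $|S|\ge y_j/2\ge y_{n-1}/2$.

At event $0$ of any gate, no follower has moved and each other gate has completed at most one event. By (10), $|S|\le2\Omega y_0$.

**Step 6: the start clock.** Put $O_n=E(2D\kappa)^2q^{2D(2n-1)}$. By (6) and (7),
$$|\mathrm{Start}|\in[\tfrac16,1]\cdot O_n\,q^{D(2(n-\ell_g)+1)}.$$
If $n<\ell_g$, then either $n=0$ or $g$ is a threshold gate. Step 5 and (7) give
$$|E\Delta_nS|\le2\Omega O_n<\frac{O_n}{6q}\le|\mathrm{Start}|,$$
so the event has sign $s_g(0)$. If $n\ge\ell_g$, they give
$$|E\Delta_nS|\ge\frac{O_n}{12}>qO_n\ge|\mathrm{Start}|,$$
so the event has the sign of $S$. In both cases its sign is $s_g(n)$. ∎

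### A.5 Proof of Theorem 1

Take $\mathcal H$ from Lemma 1. Smoothness and positivity are in Lemma 2. In all three dynamics, every timed agent takes infinitely many steps, so all clock costs tend to zero.

**(a)** Let $w\in\mathcal H$. Lemma 3(c) gives $y_{n_R/k}\ge y_{n_B}$ at all times. By (8), $x_A$ and $x_C$ are therefore nonnegative and nondecreasing. By Lemma 4, eventually $x_A\ge x_0$ for some $x_0>0$.

From then on, a turn of $C$ raises $\psi_C$ by at least $\lambda Lx_0/6$. If $C$ took only finitely many turns, its gain would stay bounded away from zero, contradicting (2). Hence $x_C\to1$. Agent $A$ takes infinitely many turns, so (8) gives $x_A\to1$.

It follows that $M\to1$ and $\Psi_f\to1/2$. Applying (2) in the same way to $F$ gives $f\to1$. Thus $\Psi\to1$, and the value tends to $\Phi^*$.

**(b)** Let $w\notin\mathcal H$. By Lemma 4 every iterate is quiet, and Lemma 2 bounds its ratio. Here $\Psi_f=-1/(2m)$, so (2) and (8) give $f\to0$. No unilateral deviation raises $\Psi$ by more than $f/(2m)$, and none saves more than the current clock costs. The Nash gap therefore tends to zero.

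**(c)** Under SGA, all counts are equal. Under round-robin BR, $n_R=n_B$ during every turn of $A$, because $A$ comes first. In both cases, the second term in $A$'s update (8) is $\gamma\varepsilon(y_{n/k}-y_n)$ with $n=n_B$.

For $k=1$ this term is zero, so every iterate is quiet and Lemma 2 applies. For $k=2$ it is nonnegative, and positive once $n>0$. Every agent takes infinitely many steps, so (8) successively gives $x_A>0$, $x_C\to1$, $x_A\to1$ and $f\to1$. ∎

### A.6 Proof of Corollary 1

**(i)** For $w\notin\mathcal H$, the output is at most $\rho+\delta$. If it exceeded $\rho+\delta$ for all but finitely many $w\in\mathcal H$, then $\mathcal H$ would be decidable.

**(ii)** In every run of Appendix A.5 that stays quiet, $f\to0$ and the clock costs vanish. Given the game and $\mu_w$, all such runs therefore have the same limiting welfare, which is below the optimum. All the other runs approach the optimum.

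So in $\Gamma_1$, maximum-gain BR is strictly better than either alternative exactly when $w\in\mathcal H$. In $\Gamma_2$, it is strictly worse exactly when $w\notin\mathcal H$. ∎

### A.7 Proof of Theorem 2

The Nash gap tends to zero for every $w$. This is part (b) of Theorem 1 when $w\notin\mathcal H$. When $w\in\mathcal H$, it follows from part (a), since the gap is at most $\Phi^*-\Phi_{\pi_t}(\mu)$. Hence $\mathrm{Bad}(w)$ is finite.

Let $w\in\mathcal H$, and let $n^*$ be the first index with $s_H(n^*)=+1$. We show that $F$ needs a number of turns proportional to $n^*$ to recover, and that these turns start at bad iterates. The positive constants $c_1,c_2,c_3$ below do not depend on $w$.

**The probability $f$ becomes small.** Consider the moment when $A$ is selected in event $n^*$ of $H$. The policy is still quiet, so $f\le1/2$. A turn of $F$ would lower its log-odds by $a=\lambda L/(2m)$, and so would lower $f$ by at least $f(1-e^{-a})/2$. By Lemma 3(b),
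$$\frac{\mu(\star)L}{2m}\cdot\frac{f(1-e^{-a})}{2}\le G_F\le G_A\le2\chi q^{n^*}.$$
Therefore $f\le c_1q^{n^*}$ at this moment.

**Recovery starts only after coordination.** A turn of $F$ raises $f$ exactly when $M>2/(m+1)$. Suppose that $2/(m+1)<M\le9/10$. Then $x_A,x_C\ge1/(m+1)$, and one of them is at most $0.95$. A turn of that agent raises its $\psi$ by at least $\lambda L/(6(m+1))$. It thus raises $\Psi$ by at least a constant $c_2$ depending only on $m$ and $\lambda L$.

This turn does not increase the continuation cost from $\star$, because $y_{n_B}\le y_{n_R/k}$. Nor does it lower the value of any other state. Its gain is therefore at least $\mu(\star)Lc_2$.

A turn of $F$ multiplies $f$ by at most $e^{\lambda L}$. If it raises $f$, its gain is at most $\mu(\star)Le^{\lambda L}f$. Put
$$f_0=\min\{1/4,\ c_2e^{-\lambda L}/2\}.$$
A selected turn that raises $f$ from a value at most $f_0$ must then start with $M>9/10$. At that iterate $\Psi_f>2/5$. Deviating to $f=1$ and using Lemma 2 shows that
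$$\text{Nash-gap}\ge\mu(\star)L(1-f)\Psi_f\ge\frac{\mu(\star)L}{4}\ge\frac{1-\rho}{8}\Phi^*.$$

**Counting.** By Appendix A.5, $f\to1$. To get from at most $c_1q^{n^*}$ to above $f_0$, the number of such turns must be at least
$$\frac{n^*\log(1/q)+\log(f_0/c_1)}{\lambda L}.$$
Hence $n^*\le c_3(\mathrm{Bad}(w)+1)$ for an integer constant $c_3$.

If a computable function $\Theta$ bounded $\mathrm{Bad}$, we could decide whether $w\in\mathcal H$ by running the delay network up to time $c_3(\Theta(w)+1)$. This contradicts Lemma 1. ∎
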